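# A SHORT PROOF OF FELDMAN'S THEOREM ON LEAST FAVORABLE PRIORS UNDER MOMENT CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

The mean of a normal distribution with variance 1 is estimated under squared error loss, and the prior is known only to satisfy upper bounds on finitely many even moments. Feldman (1991) proved that the least favorable prior is normal when the centered normal law with variance equal to the second moment bound satisfies all the constraints. Otherwise it is discrete, and its support has no accumulation point.

We give a short, self-contained proof, in which one Lagrange multiplier inequality is integrated against two priors. The proof also shows that in the discrete case the support is finite.

*Key words and phrases.* Least favorable prior, normal mean, moment constraints, Lagrange multipliers.

## 1. Introduction.

We observe $X=\theta+\varepsilon$, where $\varepsilon\sim N(0,1)$ is independent of $\theta$ and $\theta$ has a prior distribution $\tau$. Every prior in this paper has a finite second moment. For an estimator $\delta$, put

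$$R(\theta,\delta)=E\big[(\delta(X)-\theta)^2\mid\theta\big],\qquad r(\tau,\delta)=E_\tau R(\theta,\delta),\qquad B(\tau)=\inf_\delta r(\tau,\delta).$$

A prior $\tau$ is *least favorable* in a class $P$ if it maximizes $B$ over $P$. An estimator is *minimax* if it minimizes $\sup_{\sigma\in P}r(\sigma,\delta)$. The class of main interest is

$$P_k=\{\tau:\ E_\tau\theta^{2n}\le m_n,\ n=1,\dots,k\},$$

where $k\ge1$, $0<m_n\le\infty$ for $n<k$, and $0<m_k<\infty$. The problem is to describe the least favorable prior in $P_k$.

## 2. Background.

For a mean confined to a bounded interval, Ghosh (1964) showed that the least favorable prior has finite support. Bickel and Collins (1983) obtained discreteness results for related problems. Feldman (1991) treated $P_k$. He assumes that the support has an accumulation point and shows by a perturbation that the risk is a polynomial, necessarily quadratic. He then identifies the estimator by admissibility arguments, and the prior by a theorem of Brown (1971). A second perturbation determines the variance.

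The combination of multipliers and analyticity used here is familiar from work on channel capacity [Smith (1971); Fahs and Abou-Faycal (2016)]. The closest work in estimation is that of Dytso, Bustin, Poor and Shamai (2018). They showed by convex optimization that a constraint $Eg(\theta)\le c$, with $g$ growing faster than $\theta^2$, forces bounded support. Thus the passage from a positive multiplier on a high moment to finite support is a known idea. In $P_k$, however, the second moment is constrained too, and the higher multipliers may all vanish. The point of our proof is that one integration against $N(0,m_1)$ excludes this whenever that law lies outside $P_k$.

Write $\phi$ for the standard normal density and $h_\tau(x)=E_\tau\phi(x-\theta)$. The Bayes estimator is the posterior mean

$$\delta_\tau(x)=\frac{E_\tau[\theta\,\phi(x-\theta)]}{h_\tau(x)}=x+\frac{h_\tau'(x)}{h_\tau(x)}.\tag{2.1}$$

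Put $R_\tau(\theta)=R(\theta,\delta_\tau)$, so that $B(\tau)=E_\tau R_\tau$. We need three known facts, and include their proofs.

**(A)** *The function $R_\tau$ is analytic on $\mathbb R$, and $R_\tau(\theta)=O(1+\theta^2)$.*

Fix $x$. Since $\phi(x-\theta)$ is a decreasing function of $(\theta-x)^2$, these two variables have nonpositive covariance under $\tau$. Together with Jensen's inequality, this gives

$$(\delta_\tau(x)-x)^2\le\frac{E_\tau[(\theta-x)^2\phi(x-\theta)]}{E_\tau\phi(x-\theta)}\le E_\tau(\theta-x)^2 .$$

Hence $\delta_\tau(x)=O(1+|x|)$. Therefore $R_\tau(\theta)=\int(\delta_\tau(x)-\theta)^2\phi(x-\theta)\,dx$ is $O(1+\theta^2)$, and it is analytic because the integral converges locally uniformly for complex $\theta$. This use of the covariance inequality is taken from Feldman (1991).

**(B)** *If $\sigma\ne\tau$, then $E_\sigma R_\tau>B(\sigma)$.*

The difference equals $\int(\delta_\tau-\delta_\sigma)^2h_\sigma\,dx$. If it vanishes, then by (2.1) the probability densities $h_\tau$ and $h_\sigma$ have the same logarithmic derivative, so they are equal. Dividing their characteristic functions by $e^{-t^2/2}$ gives $\tau=\sigma$.

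**(C)** *If $E_\tau\theta^2\le v$ and $\nu=N(0,v)$, then $B(\tau)\le B(\nu)$.*

Here $\delta_\nu(x)=bx$ with $b=v/(1+v)$, so $R_\nu(\theta)=b^2+(1-b)^2\theta^2$. Hence $B(\tau)\le E_\tau R_\nu\le E_\nu R_\nu=B(\nu)$.

## 3. The main theorems.

Feldman takes the existence of a saddle point as standard. We supply the argument for completeness.

**LEMMA.** *The class $P_k$ contains a least favorable prior. If $\tau$ is least favorable in any convex class $P$, then*

$$E_\sigma R_\tau\le B(\tau)\qquad\text{for all }\sigma\in P.\tag{3.1}$$

*Consequently $\delta_\tau$ is minimax, and $\tau$ is the only least favorable prior in $P$.*

**PROOF.** For $k=1$, existence follows from (C). For $k\ge2$, a maximizing sequence $\tau_j$ is tight, so we may assume that it converges weakly to some $\tau$. By Fatou's lemma, $\tau\in P_k$. By (A) and the bound on the $2k$th moments, the continuous function $R_\tau$ is uniformly integrable with respect to the $\tau_j$. Thus $B(\tau_j)\le E_{\tau_j}R_\tau\to B(\tau)$, and $\tau$ is least favorable.

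To prove (3.1), let $\delta_t$ be the Bayes estimator for $(1-t)\tau+t\sigma$, where $0<t<1$. This prior lies in $P$, so

$$B(\tau)\ge(1-t)\,r(\tau,\delta_t)+t\,r(\sigma,\delta_t)\ge(1-t)B(\tau)+t\,r(\sigma,\delta_t).$$

Hence $r(\sigma,\delta_t)\le B(\tau)$. By (2.1), $\delta_t\to\delta_\tau$ pointwise as $t\to0$, and Fatou's lemma gives (3.1).

Every estimator has $r(\tau,\delta)\ge B(\tau)$, so (3.1) shows that $\delta_\tau$ is minimax. If $\sigma\in P$ and $\sigma\neq\tau$, then (B) and (3.1) give $B(\sigma)<B(\tau)$. □

The following is Feldman's Theorem 1, with finite support in place of the absence of accumulation points.

**THEOREM 1.** *Let $\tau$ be the least favorable prior in $P_k$. If $m_1<\infty$ and $N(0,m_1)\in P_k$, then $\tau=N(0,m_1)$. In every other case $\tau$ has finite support.*

**PROOF.** The first assertion follows from (C) and uniqueness.

For the second, replace each infinite $m_n$ by $m_k^{n/k}$. By Jensen's inequality this leaves $P_k$ unchanged. Put $\nu=N(0,m_1)$. Then $\nu\notin P_k$: this is the hypothesis if $m_1$ was finite, and otherwise $k\ge2$ and $E_\nu\theta^{2k}>m_1^k=m_k$. In particular $\nu\ne\tau$, so (B) and (C) give

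$$E_\nu R_\tau>B(\nu)\ge B(\tau).\tag{3.2}$$

As $\sigma$ ranges over the finitely supported priors, the vectors

$$\big(B(\tau)-E_\sigma R_\tau,\ E_\sigma\theta^2-m_1,\ \dots,\ E_\sigma\theta^{2k}-m_k\big)$$

form a convex subset of $\mathbb R^{k+1}$. By (3.1) this set misses the open negative orthant. By the separating hyperplane theorem, some nonzero vector $(a_0,\dots,a_k)$ with nonnegative entries has nonnegative inner product with all its points. The point mass at $0$ shows that $a_0\neq0$, so we may take $a_0=1$. The point mass at $\theta$ then gives

$$F(\theta):=B(\tau)-R_\tau(\theta)+\sum_{n=1}^ka_n(\theta^{2n}-m_n)\ \ge\ 0\qquad\text{for all }\theta.\tag{3.3}$$

Integrate $F$ against $\tau$. Since $\tau\in P_k$, we get $E_\tau F\le0$, so $\tau$ is carried by the zeros of $F$.

Integrate $F$ against $\nu$. The term $n=1$ vanishes, and (3.2) gives

$$0\le E_\nu F<\sum_{n=2}^ka_n\big(E_\nu\theta^{2n}-m_n\big).$$

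So $a_n>0$ for some $n\ge2$. By (A), $F$ is analytic and tends to $\infty$ as $|\theta|\to\infty$. It therefore has finitely many zeros. □

**REMARKS.** (a) Of Feldman's argument, we retain the growth bound and analyticity in (A). One separating hyperplane replaces the perturbation in $L_2(\tau)$, and the elementary fact (B) replaces Brown's theorem. We never have to ask which estimators have polynomial risk. This removes Stein's identity, the admissibility results, the case analysis on the coefficients of the risk, and the perturbation that determines the variance.

(b) In the discrete case the multipliers show that some constraint of order at least four is attained. Indeed, $E_\tau F=0$ forces $E_\tau\theta^{2n}=m_n$ whenever $a_n>0$.

Feldman also states, with the proof omitted, an extension to two-sided constraints that include odd moments. The method above describes the least favorable priors under arbitrary constraints on finitely many moments.

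**THEOREM 2.** *Let $k\ge1$ and $M\subset\mathbb R^{2k}$. Let $P$ consist of the priors with finite $2k$th moment and $(E\theta,E\theta^2,\dots,E\theta^{2k})\in M$. If $\tau$ is least favorable in $P$, then $\tau$ is normal or has finite support. In particular, its support is finite if the constraints require mean zero and a nonzero odd moment.*

**PROOF.** Put $\mu_j=E_\tau\theta^j$. The priors with these first $2k$ moments form a convex class in which $\tau$ is least favorable. By (3.1), the convex set of vectors

$$\big(B(\tau)-E_\sigma R_\tau,\ E_\sigma\theta-\mu_1,\ \dots,\ E_\sigma\theta^{2k}-\mu_{2k}\big),$$

with $\sigma$ finitely supported, misses the ray $(-\infty,0)\times\{0\}^{2k}$. Separation gives a number $a_0\ge0$ and a polynomial $q(\theta)=\sum_{j=1}^{2k}a_j(\theta^j-\mu_j)$, not both zero, such that

$$F:=a_0\big(B(\tau)-R_\tau\big)+q\ge0\quad\text{on }\mathbb R.$$

Since $E_\tau F=0$, the prior $\tau$ is carried by the zeros of $F$. There are finitely many zeros if $a_0=0$ and also, by (A), if $\deg q\ge3$.

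Suppose then that $a_0>0$, that $\deg q\le2$ and that $\tau$ is not a point mass. Let $\nu$ be the normal law with the mean and variance of $\tau$. Then $E_\nu q=E_\tau q=0$, so $E_\nu F\ge0$ gives $E_\nu R_\tau\le B(\tau)$. By (C) and the translation invariance of $B$, we have $B(\tau)\le B(\nu)$. Hence $\tau=\nu$ by (B). □

Theorem 2 does not assert existence. The existence proof in the Lemma applies to a nonempty class with $k\ge2$ in which the first $2k-1$ moments are confined to a closed set and the only other constraint is $E\theta^{2k}\le m_k<\infty$. This is because the lower moments converge by uniform integrability. Feldman's extension also asserts existence when the highest moment has a positive lower bound. Such a bound need not survive weak limits, and we do not prove that assertion. It plays no part in Theorem 1.
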